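# SINGULAR PENALTIES AND THE LIMITS OF FIRST ORDER SHIFTING METHODS

Claude

*Autonomous unpublished manuscript*

We determine when Grossmann's first order shifting method, with one fixed penalty and exactly solved subproblems, can converge superlinearly from every starting point for almost every linear tilt of the penalty. We consider convex programs with $m<\infty$ constraints which have a Lagrange multiplier and satisfy a Hölder error bound. A penalty that is uniformly convex of power $p$ can achieve this for all such programs with a multiplier set of dimension at most $d$ if and only if $p>2$ and $p\ge\min\{d+2,m+1\}$. The order of convergence can then be made infinite. We also find the least possible worst-case Hausdorff dimension of the set of exceptional tilts.

## 1. Introduction; the shifting method

Let $X$ be a closed convex subset of a reflexive Banach space, and let $\mathbf R^m$ be ordered by a closed convex cone $C$. We study the program

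$$f_0(x)\to\min!\quad\text{s.t.}\quad x\in X,\ f(x)\le 0,\tag{1.1}$$

where $f_0\colon X\to\mathbf R$ and $f\colon X\to\mathbf R^m$ are continuous and convex. Its primal functional is

$$\chi(v)=\inf\{f_0(x)\mid x\in X,\ f(x)\le v\}.$$

Throughout, $\chi(0)$ is finite and the multiplier set $\Lambda=-\partial\chi(0)$ is nonempty. We call $\nu=\min\{1+\dim\Lambda,m\}$ the *index* of the program. The error bound we use is the following.

(H) For every $R$ there are $c,\theta>0$ such that $\operatorname{dist}(\lambda,\Lambda)\le c\|v\|^\theta$ whenever $-\lambda\in\partial\chi(v)$, $\|\lambda\|\le R$ and $\|v\|\le1$.

Property (H) holds with $\theta=1$ if $\chi$ is twice continuously differentiable near $0$. It also holds for every finite dimensional program with semialgebraic data. Indeed, the graph of $\partial(\operatorname{cl}\chi)$ is then closed and semialgebraic, contains the graph of $\partial\chi$, and has the same fibre over $0$. On its compact parts the Łojasiewicz inequality [3, Section 2.6] bounds $\operatorname{dist}(\lambda,\Lambda)$ by a multiple of a power of $\|v\|$.

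Let $\Phi$ be the class of differentiable convex functions $\varphi\colon\mathbf R^m\to\mathbf R$ satisfying

$$\varphi(\tilde y)\ge\varphi(y)+\langle\varphi'(y),\tilde y-y\rangle+\delta(\|\tilde y-y\|)\quad\text{for all }y,\tilde y,\tag{1.2}$$

with some $\delta\ge0$ for which $\delta(t_k)\to0$ implies $t_k\to0$. These are the finite penalties admitted in [7, Section 2]. From (1.2) we have

$$\langle\varphi'(y)-\varphi'(\tilde y),y-\tilde y\rangle\ge2\delta(\|y-\tilde y\|).\tag{1.3}$$

Taking unit steps along rays in (1.3) gives $\varphi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Hence $\varphi'$ is a homeomorphism of $\mathbf R^m$. For $p\ge2$ we write $\varphi\in\Phi_p$ if (1.2) holds with

$$\delta(t)=\gamma\min\{t^2,t^p\}\quad\text{for some }\gamma>0.$$

The following is Algorithm 1 of [7], with its two minimizations merged.

ALGORITHM

step 1: Choose $y^1\in\mathbf R^m$ and put $k:=1$.

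step 2: Compute an exact solution $(x^k,v^k)$ of
$$f_0(x)+\varphi(y^k+v)\to\min!\quad\text{s.t.}\quad x\in X,\ v\ge f(x).$$

step 3: Put $y^{k+1}:=y^k+v^k$, increase $k$ by one and return to step 2.

An infinite sequence produced in this way is called a *run*. Thus solvability of step 2 is presupposed. It holds for bounded $X$ and for all test problems below.

For quadratic $\varphi$ this is the method of multipliers. It converges linearly under a Lipschitz error bound [10], [14], and under (H) it can be slower. For example, on $|x|^{3/2}\to\min!$ s.t. $x=0$, its residuals are of order $k^{-2}$. For general $\varphi$ the algorithm is a Bregman proximal method on the dual problem [5]. The influence of the local shape of the kernel on Bregman methods is studied in [1].

Apart from special classes such as linear programs, the superlinear results known to us change the scheme in one of three ways. The penalty parameter may tend to infinity [10], [14]. The update may use second derivatives, as in [2] and in the local Theorem 4 of [7]. Finally, the shifted penalty may be replaced by a term such as $\langle\lambda,v\rangle+\|v\|^q$ with $1<q<2$, whose slope at the point of infinite curvature is reset to the current multiplier [9], [12]. We ask what can be achieved by the choice of $\varphi$ alone.

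For $s\in\mathbf R^m$ define the *tilted* penalty

$$\varphi_s(y)=\varphi(y)+\langle s,y\rangle.$$

It satisfies (1.2) with the same $\delta$. For quadratic $\varphi$ a tilt merely translates the shifts. For $C=\{0\}$ it has the same effect as adding $\langle s,f(x)\rangle$ to the objective, which moves $\Lambda$ to $\Lambda-s$.

The *exceptional set* $Z$ of a penalty and a program consists of all $s$ for which some run with $\varphi_s$ has

$$\limsup_{k\to\infty}\|v^k\|^{1/k}>0.$$

Such a run is not even R-superlinearly convergent. Let $\mathcal P_d$ be the class of programs with (H) and $\dim\Lambda\le d$. Theorems 1 and 2 below give, for $p\ge2$ and $0\le d\le m$,

$$\min_{\varphi\in\Phi_p}\ \sup_{\mathcal P_d}\ \dim_H Z=\min\Big\{m,\ m-1+\frac{\min\{d+1,m\}}{p-1}\Big\},\tag{1.4}$$

where $\dim_H$ is Hausdorff dimension. They also show that some $\varphi\in\Phi_p$ makes $Z$ a Lebesgue null set throughout $\mathcal P_d$ if and only if

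$$p>2\quad\text{and}\quad p\ge\min\{d+2,m+1\}.\tag{1.5}$$

All rates count outer iterations. Our penalties have unbounded curvature, and we make no claim about the cost of step 2.

Below, $B_R$ is the closed ball of radius $R$ about $0$, and $c$ denotes positive constants which may change from line to line. We begin with a form of the usual Bregman descent inequality (compare [5]).

LEMMA 1. *Consider a run with $\varphi\in\Phi$ and put $\lambda^k=\varphi'(y^k)$. Then $\{\lambda^k\}$ is bounded, $v^k\to0$, and*

$$-\lambda^{k+1}\in\partial\chi(v^k),\qquad f_0(x^k)-\chi(0)=O(\|v^k\|).$$

*For every $a\in\Lambda$, with $y_a=(\varphi')^{-1}(a)$, we have*

$$\delta(\|v^k\|)\le\langle\lambda^k-a,y^k-y_a\rangle.\tag{1.6}$$

*Proof.* By step 2, $f_0(x^k)=\chi(v^k)$ and $v^k$ minimizes $\chi(v)+\varphi(y^k+v)$. This gives the inclusion. The subgradient inequalities at $0$ and $v^k$ yield

$$-\langle a,v^k\rangle\le\chi(v^k)-\chi(0)\le-\langle\lambda^{k+1},v^k\rangle.\tag{1.7}$$

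Put $D_k=\varphi(y^k)-\varphi(y_a)-\langle a,y^k-y_a\rangle\ge0$. By (1.2) and (1.7),

$$D_k-D_{k+1}\ge\langle a-\lambda^{k+1},v^k\rangle+\delta(\|v^k\|)\ge\delta(\|v^k\|).$$

Hence $v^k\to0$, and $\{y^k\}$ and $\{\lambda^k\}$ are bounded. The estimate for $f_0(x^k)$ now follows from (1.7). Convexity gives $D_k\le\langle\lambda^k-a,y^k-y_a\rangle$, which proves (1.6). ∎

## 2. Singular penalties

We build $(\varphi')^{-1}$ from a sum of Cantor staircases, a classical way to obtain strictly increasing singular functions. The right side of (1.6) is then very small whenever $\lambda^k$ can be joined to $\Lambda$ without climbing any of the first few staircases.

Fix $p>2$ and put

$$\beta=\frac1{p-1},\qquad r=2^{1-p},\qquad\text{so that }r^\beta=\tfrac12.$$

Let $\tau_0,\tau_1,\dots$ be the concatenation of all finite words whose letters are rational numbers in $(r,1-r)$. Every such word occurs at arbitrarily late positions. (This choice matters only for Lemma 4.) Define

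$$K=\Big\{\sum_{j\ge0}\epsilon_j\tau_jr^j\ \Big|\ \epsilon_j\in\{0,1\}\Big\}\subset[0,1].$$

Fixing the first $j$ digits covers $K$ by $2^j$ disjoint intervals of length $r^j$. Consequently,

$$K\text{ is covered by at most }2\rho^{-\beta}\text{ intervals of length }\rho\qquad(0<\rho\le1).\tag{2.1}$$

Let $S$ be the distribution function on $[0,1]$ obtained from independent fair digits, extended by $S(t+1)=S(t)+1$. It is constant on every interval that misses $K+\mathbf Z$.

If $r^{j+1}\le h<r^j$, an interval of length $h$ meets at most two of the intervals of generation $j$ and their integer translates. Hence $S$ increases on it by at most $2^{1-j}\le4h^\beta$. For every $h\ge0$ the increase is also at most $h+1$. Thus

$$0\le S(t+h)-S(t)\le4\max\{h^\beta,h\}\qquad(h\ge0).\tag{2.2}$$

Given weights $w_n>0$ with $\sum_{n\ge0}w_n=1$, set

$$P(t)=\sum_{n\ge0}w_n2^{-n}S(2^nt),\qquad\varphi(y)=\sum_{i=1}^m\int_0^{y_i}P^{-1}(u)\,du.\tag{2.3}$$

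We apply $P$ to vectors coordinatewise. Then $\lambda=\varphi_s'(y)$ is equivalent to $y=P(\lambda-s)$.

LEMMA 2. *Formula* (2.3) *defines a function $\varphi\in\Phi_p$. The constant $\gamma$ can be chosen independently of the weights.*

*Proof.* The series converges locally uniformly and $P(t+1)=P(t)+1$. If $2^nh\ge1$, then

$$P(t+h)-P(t)\ge w_n2^{-n}.\tag{2.4}$$

So $P$ is an increasing homeomorphism of $\mathbf R$. Each function $2^{-n}S(2^nt)$ satisfies (2.2), and therefore so does $P$. It follows that

$$P^{-1}(u+h)-P^{-1}(u)\ge\min\{(h/4)^{p-1},h/4\}.$$

A coordinate in which $y$ and $\tilde y$ differ by $h$ thus contributes at least $\frac h2\min\{(h/8)^{p-1},h/8\}$ to $\varphi(\tilde y)-\varphi(y)-\langle\varphi'(y),\tilde y-y\rangle$. Some coordinate has $h\ge\|\tilde y-y\|/\sqrt m$, and (1.2) follows. ∎

In the next two lemmas $\partial L$ denotes the boundary in the ambient space. In particular $\partial L=L$ if the compact set $L$ has no interior. The first lemma uses a device of Dudley [4].

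LEMMA 3. *Let $L\subset B_R\subset\mathbf R^j$ be nonempty, compact and convex, and let $0<\ell\le1$. Then $\partial L$ is covered by at most $c(R,j)\ell^{1-j}$ plates of the form*

$$\{x\mid\|x-b\|\le\ell,\ |\langle e,x-b\rangle|\le\ell^2\},\qquad\|e\|=1.$$

*Proof.* The nearest point map $\Pi$ onto $L$ sends the sphere of radius $R+1$ onto $\partial L$. Take an $\ell$-net of this sphere with at most $c\ell^{1-j}$ points. Let $z_0$ be a net point, let $\|z-z_0\|\le\ell$, and put $b=\Pi z_0$ and $x=\Pi z$. Then $\|x-b\|\le\ell$, and the two projection inequalities give

$$0\le\langle z_0-b,b-x\rangle\le\langle z_0-z,b-x\rangle-\|b-x\|^2\le\ell^2.$$

Since $\|z_0-b\|\ge1$, we may take $e=(z_0-b)/\|z_0-b\|$. ∎

The following lemma settles the case of equality in (1.5). The use of overlaps to show that sums of Cantor sets are small is familiar; compare [6].

LEMMA 4. *Let $p=\nu+1$ with an integer $\nu\ge2$, and fix $R$. The volume of the $\rho$-neighbourhood of $\partial L-K^\nu$ tends to zero as $\rho\to0$, uniformly over nonempty compact convex sets $L\subset B_R\subset\mathbf R^\nu$.*

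*Proof.* Here $r=2^{-\nu}\le1/4$. Let $K^{(j)}$ be defined like $K$ from the sequence $\tau_j,\tau_{j+1},\dots$ Then

$$K^\nu\text{ is a union of }r^{-j}\text{ translates of }r^j(K^{(j)})^\nu.\tag{2.5}$$

We first show that $A_e=\{\langle e,x\rangle\mid x\in K^\nu\}$ is a null set for *every* unit vector $e$. For a word $\sigma=(\sigma_0,\dots,\sigma_{H-1})$ with real letters in $(r,1-r)$, put

$$\Sigma(\sigma)=\Big\{\sum_{i=1}^\nu e_i\sum_{j<H}\epsilon_{ij}\sigma_jr^j\ \Big|\ \epsilon_{ij}\in\{0,1\}\Big\}.$$

We claim that for some word two digit choices give the same sum, so that $\#\Sigma(\sigma)\le r^{-H}-1$. Changing the sign of an $e_i$ only translates $\Sigma(\sigma)$. We may therefore suppose that $0\le e_1\le e_2$. If $e_1=0$ or $e_1=e_2$, any word of length one will do.

Otherwise let $\kappa=\min\{e_1,e_2-e_1\}/e_2\in(0,1/2]$. For $h\ge1$ the quotients $r^h\sigma_h/\sigma_0$ fill the interval

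$$\big(r^{h+1}/(1-r),\ r^{h-1}(1-r)\big).$$

These intervals cover $(0,1-r)$, because $(1-r)^2>r$. Hence there is a word with $\kappa\sigma_0=r^h\sigma_h$ for some $h\ge1$. It satisfies

$$e_1\sigma_0=e_2\sigma_hr^h\qquad\text{or}\qquad e_2\sigma_0=e_1\sigma_0+e_2\sigma_hr^h,$$

which proves the claim.

Repeat this word $M$ times. The resulting word has at most $(r^{-H}-1)^M$ sums. Approximate each of its letters by a rational letter within $r^{MH}$. The approximating word occurs in $\{\tau_i\}$, starting at some position $j$. Every value of $\langle e,\cdot\rangle$ on $(K^{(j)})^\nu$ is then within $3\nu r^{MH}$ of one of those sums. By (2.5),

$$\operatorname{meas}A_e\le6\nu(1-r^H)^M.$$

Letting $M\to\infty$ shows that $A_e$ is null.

Now let $\varepsilon>0$. The sets $A_e$ are compact and depend continuously on $e$ in the Hausdorff metric. By compactness of the sphere there is $\eta\in(0,1)$ such that the $\eta$-neighbourhood of every $A_e$ has measure at most $\varepsilon$. Choose a late position $j$ at which a long initial word of $\{\tau_i\}$ recurs. We can arrange that $\ell:=r^j\le\eta/3$ and that $(K^{(j)})^\nu$ lies within $\eta/3$ of $K^\nu$.

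By Lemma 3 and (2.5), $\partial L-K^\nu$ is covered by $c\ell^{-\nu}$ sets, each of which is a plate minus a translate of $\ell(K^{(j)})^\nu$. The $\ell^2$-neighbourhood of such a set has diameter at most $c\ell$. Its projection onto the normal $e$ of the plate lies within $2\ell^2+\ell\eta/3\le\ell\eta$ of a translate of $-\ell A_e$. Its volume is therefore at most $c\ell^\nu\varepsilon$. So the $\ell^2$-neighbourhood of $\partial L-K^\nu$ has volume at most $c\varepsilon$, where $c$ depends only on $R$ and $\nu$. ∎

## 3. Superlinear convergence without second derivatives

Put $K_n=\bigcup_{j=0}^n2^{-j}(K+\mathbf Z)$ and $W_n=\sum_{j>n}w_j$. For a nonempty $I\subset\{1,\dots,m\}$, a subscript $I$ denotes projection onto $\mathbf R^I$. For a nonempty compact convex $L\subset\mathbf R^m$ let

$$N_n(L,I,\rho)=\{s\in\mathbf R^m\mid\operatorname{dist}(s_I+K_n^I,\partial L_I)\le\rho\}.$$

If the multiplier is not unique, then for every tilt $\Lambda$ contains points at which $P(\cdot-s)$ is steep in some coordinates. The next lemma returns to $\Lambda$ without changing those coordinates. Its convexity step is the one used in Robinson's error bound [13].

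LEMMA 5. *Let $L\subset B_R$ be nonempty, compact and convex, $R\ge1$ and $0<\rho\le1$. Suppose that $s\notin N_n(L,I,\rho)$ for every nonempty $I$. If $\operatorname{dist}(\lambda,L)\le\rho^2/(20mR)$, then some $a\in L$ satisfies*

$$\langle\lambda-a,P(\lambda-s)-P(a-s)\rangle\le W_n.$$

*Proof.* Let $b$ be the point of $L$ nearest to $\lambda$, let $h=\|\lambda-b\|$, and put

$$I=\{i\mid\operatorname{dist}(\lambda_i-s_i,K_n)\le\rho/(2m)\}.$$

We construct $a\in L$ with $a_I=\lambda_I$ and $\|a-\lambda\|\le\rho/(4m)$. If $I$ is empty or $b_I=\lambda_I$, take $a=b$.

Otherwise, $\lambda_I$ is within $\rho/2$ of $s_I+K_n^I$. Hence the closed ball of radius $\rho/2$ about $\lambda_I$ misses $\partial L_I$. This ball contains $b_I\in L_I$, so it lies in $L_I$. Choose $b'\in L$ with

$$b'_I=\lambda_I+\frac\rho2\,\frac{\lambda_I-b_I}{\|\lambda_I-b_I\|}.$$

For a suitable $t\in[0,2h/\rho]$ the point $a=b+t(b'-b)\in L$ has $a_I=\lambda_I$. Moreover,

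$$\|a-\lambda\|\le h+4Rh/\rho\le\rho/(4m).$$

The coordinates in $I$ contribute nothing to the scalar product. For $i\notin I$ the interval between $a_i-s_i$ and $\lambda_i-s_i$ misses $K_n$ and has length at most $1/m$. On it the terms $0,\dots,n$ of the series (2.3) are constant, and each later term $j$ varies by at most $w_j$. Summation over $i$ gives the assertion. ∎

THEOREM 1. *Let $p>2$, and let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. There is a separable penalty $\varphi\in\Phi_p$ with the following property. For every program* (1.1) *of index $\nu$ satisfying* (H) *there is a set $N\subset\mathbf R^m$ such that:*

(a) *for $s\notin N$, every run with $\varphi_s$ satisfies*
$$\|v^{k+1}\|\le\omega(\|v^k\|)\quad\text{for all large }k;\tag{3.1}$$

(b) *$\dim_HN\le m-1+\nu/(p-1)$;*

(c) *$N$ is a null set if $p\ge\nu+1$.*

*Proof.* We first choose decreasing radii $0<\rho_n\le2^{-n^2}$, $n\ge1$. If $p-1$ is an integer not exceeding $m$, we require in addition that

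$$\operatorname{meas}\big(N_n(L,I,\rho_n)\cap B_n\big)\le2^{-n}\tag{3.2}$$

for all compact convex $L\subset B_n$ and all $I$ with $\#I=p-1$.

To see that this is possible, note that only the part of $K_n^I$ in $[-3n,3n]^I$ matters. This part is covered by finitely many sets $z+AK^I$ with invertible diagonal matrices $A$. Lemma 4 applies to each of the convex sets $A^{-1}(L_I-z)$, uniformly in $L$, and gives (3.2) for small $\rho_n$.

Next put $t_n=\rho_n^{\,n}$. Let $\delta$ be the function from Lemma 2, which does not depend on the weights. Choose the weights so that

$$W_n\le\delta(\omega(t_{n+1})),\qquad n\ge1,\tag{3.3}$$

and define $\varphi$ by (2.3). None of these choices involves the program.

Given a program, put

$$N=\bigcup_R\ \bigcup_{I\ne\emptyset}\ \limsup_{n\to\infty}N_n(\Lambda\cap B_R,I,\rho_n),$$

where $R$ runs through the positive integers with $\Lambda\cap B_R\ne\emptyset$.

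To prove (a), take $s\notin N$ and a run with $\varphi_s$, and write $\lambda^k=\varphi_s'(y^k)$. By Lemma 1 there is an integer $R$ such that $B_R$ contains all $\lambda^k$ and their nearest points in $\Lambda$. Put $L=\Lambda\cap B_R$.

If $v^k=0$, then $\lambda^{k+1}\in\Lambda$, and (1.6) gives $v^{k+1}=0$. Otherwise, for large $k$, define $n$ by $t_{n+1}<\|v^k\|\le t_n$. This $n$ tends to infinity with $k$. Hence, for large $k$, the tilt $s$ lies in none of the sets $N_n(L,I,\rho_n)$, and (H) gives

$$\operatorname{dist}(\lambda^{k+1},L)\le c\rho_n^{\,n\theta}\le\rho_n^2/(20mR).$$

Apply Lemma 5 to $\lambda^{k+1}$ and use the resulting multiplier $a$ in (1.6). With (3.3) we obtain

$$\delta(\|v^{k+1}\|)\le W_n\le\delta(\omega(\|v^k\|)).$$

Since $\delta$ is strictly increasing, this is (3.1).

For (b), fix $L=\Lambda\cap B_R$, a set $I$ with $j$ elements, and a bounded set of tilts. Put $d=\dim\Lambda$. The set $\partial L_I$ can be covered by $c\rho_n^{-\min\{j-1,d\}}$ balls of radius $\rho_n$, by Lemma 3 and because $\dim L_I\le d$. The relevant bounded part of $K_n$ is covered by $c2^n$ copies of $K$ of ratio at most one. By (2.1) it is covered by $c2^n\rho_n^{-\beta}$ intervals of length $\rho_n$.

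Thus the bounded part of $N_n(L,I,\rho_n)$ is covered by $c2^{nm}\rho_n^{-d_j}$ balls of radius $\rho_n$, where

$$d_j=\min\{j-1,d\}+j\beta+m-j.$$

For every $\varepsilon>0$ the series $\sum_n2^{nm}\rho_n^\varepsilon$ converges. The corresponding upper limit therefore has Hausdorff dimension at most $d_j$. On $1\le j\le m$ the number $d_j$ has its only maximum at $j=\nu$, and $d_\nu=m-1+\nu\beta$. This proves (b), and also (c) for $p>\nu+1$.

Finally let $p=\nu+1$. The sets with $j\ne\nu$ have dimension less than $m$. Those with $j=\nu$ are null by (3.2) and the Borel–Cantelli lemma. ∎

For example, $\omega(t)=e^{-1/t}$ gives convergence of every order. On a countable class of programs the exceptions can be removed altogether.

COROLLARY. *Let $p>2$, $p\ge m+1$, and let $\omega$ be as in Theorem 1. There is one penalty in $\Phi_p$ for which* (3.1) *holds in every run on every finite dimensional convex program* (1.1) *that has a multiplier and whose data are semialgebraic over $\mathbf Q$.*

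*Proof.* There are countably many such programs, and all satisfy (H). Take $\varphi_s$ with $s$ outside the union of their null sets $N$. ∎

The corollary covers quadratic, second order cone and semidefinite programs with rational data and constraint space $\mathbf R^m$. It needs neither uniqueness of the multiplier, nor strict complementarity, nor a second order condition.

## 4. Lower estimates for the exceptional set

Now $\varphi\in\Phi$ is arbitrary and need not be separable. Fix $1\le\nu\le m$ and a unit vector $e\in\mathbf R^\nu$. Our test problem is the quadratic program

$$\tfrac12\xi^2\to\min!\quad\text{s.t.}\quad(\xi,\zeta)\in\mathbf R\times\mathbf R^{m-\nu},\quad(\xi e,\zeta)=0.\tag{4.1}$$

Its multiplier set is $e^\perp\times\{0\}$, so its index is $\nu$. It satisfies (H). For $\nu=m$ the second block of variables is absent.

For $z\in\mathbf R^{m-\nu}$ and $u\in\mathbf R^\nu$ put

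$$\psi_z(u)=\min_\zeta\{\varphi(u,\zeta)+\langle z,\zeta\rangle\}.$$

The minimizer $\zeta(u,z)$ is unique and continuous in $(u,z)$. The convex function $\psi_z$ is touched from above at each point by a differentiable function, so it is differentiable. Its gradient $G_z$ is given by

$$\varphi'(u,\zeta(u,z))=(G_z(u),-z).$$

Thus $G_z(u)$ is jointly continuous, and $G_z$ is onto and strictly monotone. If $\varphi\in\Phi_p$, then (1.3) yields

$$\|G_z(u)-G_z(\tilde u)\|\ge2\gamma\|u-\tilde u\|^{p-1}\quad\text{for }\|u-\tilde u\|\le1.\tag{4.2}$$

LEMMA 6. *Suppose that $g(t)=\langle e,G_z(u+te)-G_z(u)\rangle$ has a finite derivative at $0$. For every tilt $s=(s',z)$ with $\langle e,s'\rangle=-\langle e,G_z(u)\rangle$ there is a run on* (4.1) *with*

$$\limsup_{k\to\infty}\|v^k\|^{1/k}\ge\frac1{1+g'(0)}.$$

*Proof.* Let the first block of $y^1$ be $u+t_1e$ with $t_1>0$. The first block of $y^k$ is then $u+t_ke$, where $t_{k+1}=t_k+\xi_k$. After minimization over $\zeta$, the optimality condition in step 2 reads $\xi_k+g(t_k+\xi_k)=0$. That is,

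$$t_{k+1}+g(t_{k+1})=t_k.$$

The function $g$ is continuous and strictly increasing, with $g(0)=0$. So the numbers $t_k$ are positive and decrease to zero, and $t_{k+1}/t_k\to1/(1+g'(0))$. Since

$$t_k=\sum_{j\ge k}|\xi_j|\le\sum_{j\ge k}\|v^j\|,$$

the residuals cannot be $O(q^k)$ for any smaller $q$. ∎

By Lebesgue's theorem on monotone functions and Fubini's theorem, the hypothesis of Lemma 6 holds for almost every $u$, for each fixed $e$ and $z$. Let $E_{e,z}$ be the set of values $-\langle e,G_z(u)\rangle$ at these points. Then

$$Z\supset\{(s',z)\mid\langle e,s'\rangle\in E_{e,z}\}.\tag{4.3}$$

We estimate $E_{e,z}$ by averaging over $e$, as in Kaufman's proof [8] of Marstrand's projection theorem. Two standard facts about the Hausdorff measures $\mathcal H^t$, $0<t<1$, are needed [11, Chapters 7 and 8].

(F1) A finite Borel measure $\mu$ on $\mathbf R$ with $\iint|b-\tilde b|^{-t}\,d\mu(b)\,d\mu(\tilde b)<\infty$ vanishes on $\mathcal H^t$-null sets.

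(F2) If $A\subset\mathbf R^m$ is $\mathcal H^{m-1+t}$-null, then almost every line in a given direction meets $A$ in an $\mathcal H^t$-null set.

THEOREM 2. *Let $p\ge2$, $\varphi\in\Phi_p$ and $1\le\nu\le m$. For almost every unit vector $e\in\mathbf R^\nu$ the exceptional set of* (4.1) *satisfies*

$$\dim_HZ\ge\min\{m,\ m-1+\nu/(p-1)\}.$$

*If $p<\nu+1$ or $p=2$, then for almost every $e$ the set $Z$ is not Lebesgue null.*

*Proof.* Let $U=B_{1/2}\subset\mathbf R^\nu$, and let $\mu_{e,z}$ be the image of Lebesgue measure on $U$ under $u\mapsto-\langle e,G_z(u)\rangle$. Every Borel set containing $E_{e,z}$ has full $\mu_{e,z}$-measure.

We give the unit sphere its invariant probability measure, also for $\nu=1$, and let $z$ range over $[0,1]^{m-\nu}$. For $x\ne0$,

$$\operatorname{prob}\{e\mid|\langle e,x\rangle|\le h\}\le ch/\|x\|.\tag{4.4}$$

Hence $\int|\langle e,x\rangle|^{-t}de\le c_t\|x\|^{-t}$ for $0<t<1$. If also $t(p-1)<\nu$, then (4.2) gives

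$$\iint\Big(\iint|b-\tilde b|^{-t}\,d\mu_{e,z}(b)\,d\mu_{e,z}(\tilde b)\Big)de\,dz\le c\iint_{U\times U}\|u-\tilde u\|^{-t(p-1)}du\,d\tilde u<\infty.$$

By (F1), for almost every $e$ we have $\mathcal H^t(E_{e,z})>0$ for almost every $z$. Now (4.3) and (F2), in the direction $(e,0)$, show that $\dim_HZ\ge m-1+t$. Letting $t$ increase through a sequence to $\min\{1,\nu/(p-1)\}$ proves the first assertion.

Let $p<\nu+1$ and put

$$J_h(e,z)=h^{-1}(\mu_{e,z}\times\mu_{e,z})\{|b-\tilde b|\le h\}.$$

By (4.2) and (4.4),

$$\iint J_h\,de\,dz\le c\iint_{U\times U}\|u-\tilde u\|^{1-p}du\,d\tilde u<\infty,$$

uniformly in $h$. Fatou's lemma gives $\liminf_jJ_{1/j}(e,z)<\infty$ for almost all $(e,z)$.

The functions $b\mapsto h^{-1}\mu_{e,z}([b,b+h])$ have squared $L_2$-norm at most $J_h$, and as measures they converge weakly to $\mu_{e,z}$. So $\mu_{e,z}$ has an $L_2$ density for almost all $(e,z)$, and then $E_{e,z}$ is not null. By (4.3) and Fubini's theorem, neither is $Z$.

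There remains $p=2$, $\nu=1$. By (4.2), $G_z^{-1}$ is then locally Lipschitz and maps null sets to null sets. Thus $E_{e,z}$ is not null, and we conclude in the same way. ∎

Theorem 1 with $\omega(t)=t^2$ and Theorem 2 together prove (1.4) and the criterion (1.5). Some exceptions persist for every forcing function $\delta$.

THEOREM 3. *Let $\varphi\in\Phi$, and consider the program $\frac12x_1^2\to\min!$ s.t. $x=0$ in $\mathbf R^m$. Its exceptional set is dense and has Hausdorff dimension at least $m-1$. If this set is null, then for a dense set of tilts some run has $\limsup\|v^k\|^{1/k}=1$.*

*Proof.* This is (4.1) with $\nu=e=1$. Each $G_z$ is an increasing homeomorphism of $\mathbf R$, so each $E_{1,z}$ is dense. By (4.3), $Z$ is dense and projects onto $\mathbf R^{m-1}$.

Let $A_z$ be the set where $G_z$ has a finite derivative. If $Z$ is null, then for almost every $z$,

$$\int_{A_z}G_z'(u)\,du\le\operatorname{meas}G_z(A_z)=0.$$

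For these $z$ we have $G_z'(u)=0$ at almost every $u$. The corresponding tilts $(-G_z(u),z)$ are dense, and Lemma 6 applies with $g'(0)=0$. ∎

*Remarks.* 1. Move the tilt into the objective. Theorem 3 then says that no penalty in $\Phi$ gives superlinear convergence on all quadratic programs with smooth $\chi$. In particular the corollary fails for arbitrary real data.

2. The threshold (1.5) and the supremum in (1.4) are unchanged if $\chi$ must be continuous at $0$, as in [7, Theorem 3]. Write $x=(x',x'')\in\mathbf R^\nu\times\mathbf R^{m-\nu}$ and replace (4.1) by

$$\tfrac12\langle e,x'\rangle^2+M\|x'-\langle e,x'\rangle e\|\to\min!\quad\text{s.t.}\quad x=0.$$

This semialgebraic program has index $\nu$ and a finite $\chi$. The shifts of a run on (4.1) satisfy its optimality conditions as soon as $M\ge\sup_k\|\lambda^k\|$. So the exceptional sets for $M=1,2,\dots$ cover that of (4.1).

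3. Theorem 1 needs some error bound. Take any $\varphi\in\Phi$ and $\nu=1$. Choose strictly decreasing $h_j\to0$ such that $G_z(u+h_j)-G_z(u)\le1/(j+1)$ for $|u|,\|z\|\le j$. Let $\eta$ be an odd increasing homeomorphism of $\mathbf R$ with $\eta(h_j^2)=1/j$, and replace $\frac12x_1^2$ in Theorem 3 by $\int_0^{x_1}\eta$.

For an arbitrary tilt $(s_1,z)$, take $u=G_z^{-1}(-s_1)$. The recursion in Lemma 6 becomes $\eta(t_k-t_{k+1})=g(t_{k+1})$, and $g(t)\le\eta(t^2)$ for small $t>0$. Hence $t_{k+1}/t_k\to1$. Every tilt is exceptional, although $\chi$ is continuously differentiable.

## 5. Penalties with a Hölder continuous gradient

Finally we relate the attainable order to the smoothness of the penalty. Part (a) below applies in particular when $\chi$ is twice continuously differentiable near $0$, as in [7, Theorem 4].

THEOREM 4. (a) *Let $p>2$ and $0<\alpha<1$. There is $\varphi\in\Phi_p$ with locally $\alpha$-Hölder gradient and the following property. If a program has a unique multiplier and satisfies* (H) *with $\theta=1$, then for almost every tilt every run satisfies*

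$$\|v^{k+1}\|=O(\|v^k\|^q)\quad\text{for each }q\in(1,1/\alpha).$$

(b) *Let $0<\alpha\le1$, and let $\varphi\in\Phi$ have locally $\alpha$-Hölder gradient. On the program $\frac12\|x\|^2\to\min!$ s.t. $x=0$, no run with $v^1\ne0$ satisfies $\|v^{k+1}\|=o(\|v^k\|^{1/\alpha})$, whatever the tilt.*

*Proof.* (a) In (2.3) take $w_n$ proportional to $2^{-n(1/\alpha-1)}$. By (2.4), $P(t+h)-P(t)\ge ch^{1/\alpha}$ for $0<h\le1$. Hence $\varphi'$ is locally $\alpha$-Hölder.

By (2.1), the set of $t\in[0,1]$ with $\operatorname{dist}(2^nt,K+\mathbf Z)\le\rho$ has measure at most $c\rho^{1-\beta}$, uniformly in $n$. The Borel–Cantelli lemma shows that for almost every $t\in\mathbf R$ and every $\varepsilon>0$ there is $c_0>0$ with

$$\operatorname{dist}(2^nt,K+\mathbf Z)\ge c_02^{-\varepsilon n}\quad\text{for all }n\ge0.$$

Fix such a $t$ and choose $\varepsilon$ with $(1+\varepsilon)q<1/\alpha$. The $n$th term of $P(t+h)-P(t)$ vanishes unless $2^{(1+\varepsilon)n}|h|\ge c_0$. In that case

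$$|S(2^n(t+h))-S(2^nt)|\le2^n|h|+1\le c\big(2^{(1+\varepsilon)n}|h|\big)^q.$$

Summation gives $|P(t+h)-P(t)|\le c|h|^q$.

Let $\Lambda=\{a\}$. For almost every $s$ this estimate holds at all the points $a_i-s_i$. With $y_a=P(a-s)$, Lemma 1 and (H) give $\|y^{k+1}-y_a\|\le c\|v^k\|^q$ for large $k$. Therefore

$$\|v^{k+1}\|=\|y^{k+2}-y^{k+1}\|\le c\|v^{k+1}\|^q+c\|v^k\|^q.$$

As $v^k\to0$ and $q>1$, the first term on the right can be absorbed.

(b) Here $\lambda^{k+1}=-v^k$. If $v^{k+1}=0$, then $\lambda^{k+1}=\lambda^{k+2}=0$ and so $v^k=0$. Thus no residual vanishes. Suppose that $\|v^{k+1}\|=o(\|v^k\|^{1/\alpha})$. Then $y^k$ converges to a point $y^*$ with $\varphi_s'(y^*)=0$, and $\|y^{k+1}-y^*\|\le2\|v^{k+1}\|$ for large $k$. This gives the contradiction

$$\|v^k\|=\|\varphi_s'(y^{k+1})-\varphi_s'(y^*)\|\le c\|v^{k+1}\|^\alpha=o(\|v^k\|).\qquad∎$$

The second order method in [7] assumes that the penalty is strongly convex and twice continuously differentiable. By Theorems 2 and 4(b), either assumption alone excludes a guarantee of Q-superlinear convergence of the first order method for almost every tilt. By Theorem 4(a), weakening them to any $p>2$ and any $\alpha<1$ makes such a guarantee possible, from every starting point, for the finitely constrained programs covered by [7, Theorem 4].
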